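# From Batch to Transductive Online Learning by Leaving One Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Kalai showed that an efficient proper batch learner yields an efficient proper online learner when the set of unlabeled examples is known in advance. We give a shorter proof, with the same bound and the same constant. We hallucinate every point with both labels, so that the next example is always already in the training set. A leave-one-out inequality then charges the online mistakes to the growth of the optimal training error. The proof needs no exact empirical minimizer, no clairvoyant algorithm, and no analysis of ties.

## 1 Introduction

A batch learner is promised independent examples, while an online learner must cope with any sequence. The transductive online model of Ben-David, Kushilevitz, and Mansour [2] narrows this gap by revealing the set $\Sigma$ of points that will occur. Their order, multiplicities, and labels stay hidden. Kakade and Kalai [11] proved that this is enough to carry efficient learning from one setting to the other.

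**Theorem 1** (Kakade and Kalai). *Suppose that a class $\mathcal F$ of functions $\mathcal X\to\{-1,1\}$ has VC dimension $d$ and an efficient proper batch learner. Then it has a randomized, proper, transductive online learner $A$, running in time $\mathrm{poly}(n)$, such that for every $n>1$ and every sequence $\sigma_n$ of $n$ labeled examples,*

$$\mathbf E[\#\mathrm{mistakes}(A,\sigma_n)]\le\min_{f\in\mathcal F}\#\mathrm{mistakes}(f,\sigma_n)+2.5\,n^{3/4}\sqrt{d\log n}.$$

Their algorithm trains on the past examples together with random "hallucinated" ones. Their proof has four parts:

1. Amplify the batch learner into an exact empirical error minimizer.
2. Analyze, by induction, a clairvoyant algorithm that also trains on the next example.
3. Show, by an analysis of ties, that the real algorithm usually makes a choice open to the clairvoyant one.
4. Bound how well $\mathcal F$ can fit the hallucinations.

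We keep the fourth part, in its textbook form, and replace the first three by one observation. If every point is hallucinated with *both* labels, then the real algorithm has already trained on the next example. An online mistake is therefore a training mistake, and deleting that example lowers the optimal training error. Since the number of hallucinated copies is uniformly random, deleting a copy and adding a copy move the optimum by almost the same amount on average. The moves caused by adding copies telescope. The argument never compares the hypotheses of different rounds, so the batch learner can be used as it comes, randomized and inexact.

Later analyses of this model by Syrgkanis, Krishnamurthy, and Schapire [16], Dudík et al. [7], and Haghtalab et al. [8] are more general or sharper, and each proves a stability lemma for the algorithm's hypotheses. The shortest related argument we know is the random playout of Cesa-Bianchi and Shamir [5], which has regret $O(\sqrt{dn})$. It does not give all of Theorem 1. It draws a label for each remaining round, so it must know the multiplicities, and its predictions need not come from a member of $\mathcal F$. Recent results for Gaussian perturbations [4, 17] concern independent or smoothed points.

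Our ingredients have precedents. Perturbation, and the fact that a shift barely changes a uniform variable, come from Hannan [9] and Kalai and Vempala [12]. Daskalakis and Syrgkanis [6] hallucinate a geometric number of copies of every possible example, and [8] uses a Poisson number. The perturbed optimum is used as an analytic tool in [1, 5, 10], and inexact minimizers are treated in [3, 12]. Observation 1 below is the comparison that drives the induction in [11, 12], and Lemma 1 is Massart's maximal inequality [13]. Our contribution is to apply that comparison to the real algorithm, by deleting a hallucinated example.

Section 2 gives the model and the leave-one-out inequality. Section 3 treats the hallucinated data alone. Section 4 proves Theorem 1, and then shows that the same inequality gives a proper learner with regret $2\sqrt{dn\log n}+1$ when no point repeats. Section 5 lists open problems.

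## 2 Models and definitions

A sequence of labeled examples $z_i=(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $1\le i\le n$, is fixed before the learner flips any coins. Points may repeat, even with different labels. Let $\sigma_i$ consist of the first $i$ examples. The learner is given $n$ and the set $\Sigma=\{x_1,\dots,x_n\}$. In round $i$ it knows $\sigma_{i-1}$, outputs a hypothesis $h_i$, and makes a mistake if $h_i(x_i)\ne y_i$. It is *proper* if $h_i\in\mathcal F$ always.

We treat data sets as multisets, so $S+tz$ is $S$ with $t$ more copies of $z$. Let $\#\mathrm{mistakes}(f,S)$ count the examples in $S$ that $f$ mislabels, and put

$$\mathrm{opt}(S)=\min_{f\in\mathcal F}\#\mathrm{mistakes}(f,S).$$

The learner's *regret* is its expected number of mistakes minus $\mathrm{opt}(\sigma_n)$. Logarithms are natural.

The only result we quote is Sauer's lemma [15]: a class of VC dimension $d$ induces at most $\sum_{j\le d}\binom nj$ labelings of a set of at most $n$ points. For $n\ge2$, this is at most $(n+1)^d\le n^{2d}$.

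### 2.1 Proper learning

As in [11], an *efficient proper batch learner* $B$ receives $\epsilon>0$ and independent examples from an arbitrary distribution. In time $\mathrm{poly}(1/\epsilon)$ it returns a member of $\mathcal F$ whose expected error is within $\epsilon$ of the best in $\mathcal F$.

For a nonempty data set $S$, let $B_\delta(S)$ be the output of $B$ on the uniform distribution over $S$, with $\epsilon=\delta/|S|$. By definition, it makes at most $\mathrm{opt}(S)+\delta$ mistakes on $S$ in expectation.

**Observation 1.** *If $z\in S$ and $h=B_\delta(S)$, then*

$$\Pr[h\text{ errs on }z]\le\mathrm{opt}(S)-\mathrm{opt}(S-z)+\delta.$$

*Proof.* The indicator of this event is $\#\mathrm{mistakes}(h,S)-\#\mathrm{mistakes}(h,S-z)$. The first term has mean at most $\mathrm{opt}(S)+\delta$. The second is at least $\mathrm{opt}(S-z)$, because $h\in\mathcal F$. $\square$

## 3 Warmup: hallucinated data alone

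On pure noise, the best function in $\mathcal F$ is not much better than a fixed one.

**Lemma 1.** *Let $\tau$ be a random data set on $\Sigma$, and let $r_x$ be the sum of the labels that it gives to $x$. Suppose that the $r_x$ are independent and symmetric about $0$, with $\mathbf E[r_x^2]\le s^2$. Then for each fixed $g\in\mathcal F$,*

$$\mathbf E[\#\mathrm{mistakes}(g,\tau)-\mathrm{opt}(\tau)]\le s\sqrt{dn\log n}.$$

*Proof.* Write $f\cdot r=\sum_{x\in\Sigma}f(x)r_x$. Since $\#\mathrm{mistakes}(f,\tau)=(|\tau|-f\cdot r)/2$ and $\mathbf E[g\cdot r]=0$, the left side equals $\frac12\mathbf E[\max_f f\cdot r]$.

Condition on the magnitudes $|r_x|$, which leaves independent fair signs. Let $f$ range over the at most $n^{2d}$ labelings of $\Sigma$. For $\lambda>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$e^{\lambda\mathbf E[\max_f f\cdot r]}\le\sum_f\mathbf E[e^{\lambda f\cdot r}]\le n^{2d}\prod_{x}\cosh(\lambda|r_x|)\le n^{2d}e^{\lambda^2\|r\|_2^2/2}.$$

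Hence the conditional mean of the maximum is at most

$$\inf_{\lambda>0}\left(\frac{2d\log n}{\lambda}+\frac{\lambda\|r\|_2^2}{2}\right)=2\|r\|_2\sqrt{d\log n}.$$

Now average over the magnitudes, using $\mathbf E\|r\|_2\le s\sqrt n$. $\square$

## 4 General setting

### 4.1 Efficient algorithm

Set $k=\lceil n^{1/4}\rceil$ and $\delta=1/(5k)$.

**Transductive online learning algorithm $A$:**

- Preprocessing: For each $z\in\Sigma\times\{-1,1\}$, independently draw $u_z$ uniformly from $\{1,\dots,k\}$, and put $u_z$ copies of $z$ in $\tau$.
- Round $i$: Output $h_i=B_\delta(\tau+\sigma_{i-1})$.

The algorithm is proper. It calls $B$ once per round with $1/\epsilon\le5k(2k+1)n$, so it runs in time $\mathrm{poly}(n)$.

**Lemma 2.** *In every round $i$,*

$$\Pr[h_i\text{ errs on }z_i]\le\mathbf E[\mathrm{opt}(\tau+\sigma_i)-\mathrm{opt}(\tau+\sigma_{i-1})]+\frac1k+\delta.$$

*Proof.* Condition on all the counts except $u=u_{z_i}$. Then $\tau+\sigma_{i-1}=R+uz_i$ and $\tau+\sigma_i=R+(u+1)z_i$ for a fixed data set $R$. Let $a_t=\mathrm{opt}(R+tz_i)$. Because $u\ge1$, Observation 1 applies, and

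$$\Pr[h_i\text{ errs on }z_i]-\delta\;\le\;\frac1k\sum_{u=1}^k(a_u-a_{u-1})\;\le\;\frac1k+\frac1k\sum_{u=1}^k(a_{u+1}-a_u).$$

The second step drops the term $a_1-a_0\le1$ and adds the term $a_{k+1}-a_k\ge0$. The last average is the conditional expected increase of the optimum. $\square$

*Proof of Theorem 1.* Sum Lemma 2 over the rounds:

$$\mathbf E[\#\mathrm{mistakes}(A,\sigma_n)]\le\mathbf E[\mathrm{opt}(\tau+\sigma_n)-\mathrm{opt}(\tau)]+1.2\,n/k.$$

If $g\in\mathcal F$ is optimal on $\sigma_n$, then $\mathrm{opt}(\tau+\sigma_n)\le\mathrm{opt}(\sigma_n)+\#\mathrm{mistakes}(g,\tau)$. The variables $r_x=u_{(x,1)}-u_{(x,-1)}$ are independent, symmetric, and at most $k-1$ in magnitude. By Lemma 1, the regret is therefore at most

$$(k-1)\sqrt{dn\log n}+1.2\,n/k.\tag{1}$$

As $k-1\le n^{1/4}\le k$, this is at most $n^{3/4}(\sqrt{d\log n}+1.2)$. If $d\ge1$, then $1.2\le1.5\sqrt{\log2}\le1.5\sqrt{d\log n}$, which gives the theorem. If $d=0$, then $\mathcal F$ has one member and a proper learner has no regret. $\square$

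This completes the proof. The rest of the section records what else the argument gives.

**Remark 1.** The proof also covers the original algorithm $A_2$ of [11], with arbitrary tie-breaking. That algorithm draws $r_x$ uniformly from $\{-b,\dots,b\}$, where $b=\lfloor n^{1/4}\rfloor$. It hallucinates $|r_x|$ copies of $(x,\mathrm{sgn}\,r_x)$ and minimizes empirical error exactly.

Adding a pair $(x,1),(x,-1)$ to $\tau$ costs every function one mistake, so it changes neither the minimizers nor the increments of opt. To analyze round $i$, add such pairs at $x_i$ until $\tau$ has exactly $b+1$ copies of $(x_i,-y_i)$. It then has $b+1+y_ir_{x_i}$ copies of $z_i$, a number uniform on $\{1,\dots,2b+1\}$. So Lemma 2 holds with $k=2b+1\ge n^{1/4}$ and $\delta=0$, Lemma 1 holds with $s=b\le n^{1/4}$, and the same bound follows.

**Remark 2.** The bound (1) holds for every integer $k\ge1$, with $\delta=1/(5k)$. If $d\ge1$ is known, the choice $k=\lceil(n/(d\log n))^{1/4}\rceil$ gives regret at most $2.2\,n^{3/4}(d\log n)^{1/4}$. Up to the logarithm, this is the improved rate of [8].

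### 4.2 Distinct points

If no point repeats, we can discard a point's hallucinations once it has appeared. This is the idea of random playout [5], whose connection with perturbed leaders is developed in [14]. Combined with Observation 1, it yields a proper learner with a square-root rate.

**Algorithm $A'$ for distinct points:**

- Preprocessing: Build $\tau$ as before, but with $\Pr[u_z=j]=2^{-j}$ for $j\ge1$.
- Round $i$: Output $h_i=B_{1/n}(S_{i-1})$, where $S_j$ consists of $\sigma_j$ and the examples of $\tau$ at points other than $x_1,\dots,x_j$.

The counts have exponential tails, so the expected running time is $\mathrm{poly}(n)$.

**Theorem 2.** *If $n>1$ and $x_1,\dots,x_n$ are distinct, the regret of $A'$ is at most $2\sqrt{dn\log n}+1$.*

*Proof.* Let $u$ and $v$ be the counts of $z_i$ and $\bar z_i=(x_i,-y_i)$, and condition on all the other counts. Then $S_{i-1}=R+uz_i+v\bar z_i$ and $S_i=R+z_i$ for a fixed $R$. Put $a(p,q)=\mathrm{opt}(R+pz_i+q\bar z_i)$. We use three facts.

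- An opposite pair costs one mistake, so $a(p+1,q+1)=a(p,q)+1$.
- The law of $v$ is an equal mixture of the constant $1$ and the law of $v+1$, so $2\mathbf E[a(u,v)]=\mathbf E[a(u,1)]+\mathbf E[a(u,v+1)]$.
- A minimum of affine functions is concave and $\mathbf E[u]=2$, so $\mathbf E[a(u,1)]\le a(2,1)=a(1,0)+1$.

Applying Observation 1 and then these facts in order,

$$\begin{aligned}
\Pr[h_i\text{ errs on }z_i]-1/n&\le\mathbf E[a(u,v)-a(u-1,v)]\\
&=1+\mathbf E[a(u,v)-a(u,v+1)]\\
&=1+\mathbf E[a(u,1)-a(u,v)]\\
&\le2+\mathbf E[\mathrm{opt}(S_i)-\mathrm{opt}(S_{i-1})].
\end{aligned}$$

Remove the conditioning and sum over $i$. Since $S_0=\tau$ and $S_n=\sigma_n$, the regret is at most $1+2n-\mathbf E[\mathrm{opt}(\tau)]$. Every fixed function makes $2n$ mistakes on $\tau$ in expectation. Each count has variance $2$, so Lemma 1 applies with $s=2$. $\square$

## 5 Conclusions and open problems

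The conversion from batch to transductive online learning follows from a leave-one-out inequality, a shift of a summation index, and the usual bound on fitting noise.

We do not know whether the rate of Theorem 2 can be reached efficiently when points repeat with unknown multiplicities. Even with known multiplicities, one cannot hope for much more in general. Wu [18] exhibits classes of $N$ functions on which polynomially many calls to an empirical minimizer leave $\Omega(\sqrt{n\log N})$ mistakes, although the labels are realizable.

Our argument relies on the properness of $B$ through the last sentence of the proof of Observation 1. It would be interesting to find a substitute for that sentence that works for improper batch learners.
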